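\documentclass{article}
\usepackage[letterpaper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\Pairs}{\textsc{Pairs}}
\newcommand{\Opt}{\textsc{Opt}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}
\title{Learning All Stable Pairs Takes $\Theta(n^2\log\log n)$ Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A platform that does not know the preferences in a two-sided market has to learn them by asking questions. With $n$ participants per side, $O(n^2\log n)$ yes/no questions reveal everything, and Gonczarowski, Nisan, Ostrovsky and Rosenbaum showed that basic tasks about stability need $\Omega(n^2)$. They left the gap open. We close it for learning the set of all stable pairs. For randomized learners that may ask any Boolean question about either side, the answer is $\Theta(n^2\log\log n)$, and the upper bound survives noisy answers. For deterministic learners, and for randomized learners restricted to pairwise comparisons, the answer is $\Theta(n^2\log n)$. All three lower bounds also hold for learning one stable matching of minimum total rank, which settles that task in the last two models. To our knowledge, these are the first superquadratic lower bounds for either task.
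\end{abstract}

\section{Introduction}
Stable matching \cite{GS} is the standard solution concept for markets such as residency and school assignment. Its classical algorithms take complete rankings as input. Forming and reporting these rankings is costly, so one would like to reach a good outcome while learning only part of them.

Query learning makes this goal precise \cite{BJSZ}. The preferences are hidden, the learner asks adaptive yes/no questions, and its cost is the number of questions. A \emph{comparison} asks one participant which of two partners it prefers. A \emph{Boolean query} asks any question about the preferences of one side of the market.

With $n$ participants per side, sorting every list takes $O(n^2\log n)$ comparisons. Gonczarowski, Nisan, Ostrovsky and Rosenbaum \cite{GNOR} proved that $\Omega(n^2)$ Boolean queries are needed to find a stable matching, or to decide whether a given pair occurs in one. They singled out the remaining logarithmic factor, since it decides whether a learner can avoid reading a constant fraction of its input. For finding a stable matching, they had no $o(n^2\log n)$ algorithm even with randomized Boolean queries, and no $\omega(n^2)$ lower bound even for deterministic comparisons.

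A market can have many stable matchings, and they can treat participants very differently. This motivates two classical tasks. One is to identify all \emph{stable pairs}, which tells every participant which partners are attainable \cite{Gus}. The other is to find an \emph{optimal}, or egalitarian, stable matching, which minimizes the sum of all partners' ranks \cite{ILG}. For both tasks, the bounds in the literature are again $\Omega(n^2)$ and $O(n^2\log n)$.

\subsection{Our Contributions}
We call these tasks \Pairs{} and \Opt. Our main result determines the complexity of \Pairs{} in all three models.

\begin{theorem}[informal]\label{thm:informal}
\Pairs{} takes $\Theta(n^2\log\log n)$ randomized Boolean queries, $\Theta(n^2\log n)$ deterministic Boolean queries, and $\Theta(n^2\log n)$ randomized comparisons. The three lower bounds also hold for \Opt.
\end{theorem}

Table~\ref{tab} places these bounds among earlier ones. For randomized Boolean queries, neither earlier bound on \Pairs{} was tight. A learner can identify every stable pair from a vanishing fraction of the bits that describe the market, but it needs both randomness and questions richer than comparisons. For \Opt, the output has only $O(n\log n)$ bits, yet a learner that compares is forced to spend as much as sorting all $2n$ lists, up to a constant factor.

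Two questions are not settled here. Our lower bounds do not apply to finding an \emph{arbitrary} stable matching, so Open Problem~1.1 of \cite{GNOR}, on the comparison complexity of that task, remains open. Also, the randomized Boolean complexity of \Opt{} is only placed between $n^2\log\log n$ and $n^2\log n$.

\begin{table}[ht]
\centering
\caption{Worst-case query complexity with $n$ participants per side.}\label{tab}
\begin{tabular}{llll}
\toprule
 & Bound & Task & Queries\\
\midrule
Sorting & $O(n^2\log n)$ & any & comparisons\\
\cite{Seg} & $\Omega(n^2)$ & \Opt & Boolean, deterministic\\
\cite{GNOR} & $\Omega(n^2)$ & \Pairs, \Opt & Boolean, randomized\\
\midrule
Ours & $\Theta(n^2\log\log n)$ & \Pairs & Boolean, randomized\\
 & $\Omega(n^2\log\log n)$ & \Opt & Boolean, randomized\\
 & $\Theta(n^2\log n)$ & \Pairs, \Opt & Boolean, deterministic\\
 & $\Theta(n^2\log n)$ & \Pairs, \Opt & comparisons, randomized\\
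\bottomrule
\end{tabular}
\end{table}

\section{Related Work}
Ng and Hirschberg \cite{NH} proved quadratic lower bounds for deterministic algorithms that look up list entries and ranks. Segal \cite{Seg} allowed arbitrary Boolean queries, and \cite{GNOR} also allowed randomization. Chou and Lu \cite{CL} proved an $\Omega(n^2\log n)$ bound for deterministic algorithms that can only read individual bits of list entries. Other feedback models include bandit rewards \cite{LMJ} and blocking pairs of proposed matchings \cite{BCZ,EGK}. Their bounds are not comparable with ours.

Our algorithm builds on rotations \cite{IL,Gus,GI}. Shortening a protocol by letting each party predict the other, and then locating the mistakes by hashing, is an idea from interactive compression \cite{BBCR,BBK}. Our predictor is weighted majority \cite{LW}, and our search is noisy generalized binary search \cite{Now,EKS}. The step specific to stable matching is a way of running the rotation algorithm that both sides can predict with only $O(n^2)$ mistakes.

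Our randomized lower bound embeds a conjunction of greater-than instances. The hardness of such conjunctions follows from the bound of Braverman and Weinstein \cite{BW} for greater-than and the theorem of G\"o\"os, Jayram, Pitassi and Watson \cite{GJPW} on one-sided information complexity. We need a version for a specific distribution with at most one violated instance. We prove it directly, using the distribution and discrepancy idea of \cite{BW} and the direct-sum argument of \cite{BBCR}.

\section{Preliminaries}
There are $n$ players and $n$ arms, and each strictly ranks the whole other side. Ranks start at $0$ and logarithms are in base $2$. Let $X$ be the players' profile and $Y$ the arms' profile. In a perfect matching $M$, the partner of $v$ is $M(v)$. A player and an arm \emph{block} $M$ if each prefers the other to its partner, and $M$ is \emph{stable} if no pair blocks it. A pair is \emph{stable} if some stable matching contains it.

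\Pairs{} asks for the set of stable pairs. The \emph{cost} of a pair is the sum of the ranks its members give each other, and \Opt{} asks for a stable matching of least total cost.

\paragraph{Queries.}
As in \cite{GNOR}, a Boolean query is any $\{0,1\}$-valued function of $X$ alone or of $Y$ alone, and computation is free. We count queries in the worst case. A randomized learner must succeed with probability at least $2/3$ on every market. A learner with $q$ queries gives a $q$-bit protocol between a party $\sP$ holding $X$ and a party $\sA$ holding $Y$, with public coins if the learner is randomized. Answers are \emph{$\eta$-noisy} if each is flipped independently with probability $\eta<1/2$.

\paragraph{Rotations.}
Let $M$ be stable. A pair $(p,a)$ is \emph{live} if $a$ strictly prefers $p$ to $M(a)$, and \emph{dead} otherwise. If $p$ has a live pair, let $s(p)$ be the arm in its favorite one, and draw an arc from $p$ to $M(s(p))$. A cycle of arcs is an \emph{exposed rotation}. \emph{Eliminating} it matches each $p$ on the cycle to $s(p)$. These players become worse off and their arms become better off, so dead pairs stay dead. Lemma~\ref{lem:facts} lists the standard facts we use.

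\section{Algorithm}
Our learner, predict-then-search (Algorithm~\ref{alg:main}), has two phases. The first finds the arm-optimal stable matching. The second moves from it to the player-optimal one and collects the pairs on the way. Each phase learns the outcome of a \emph{reference dialogue} between $\sP$ and $\sA$ (Algorithm~\ref{alg:dialogue}). The dialogue is too long to run, so the learner searches for a short description of it.

\begin{algorithm}[ht]
\caption{Predict-then-search}\label{alg:main}
\begin{algorithmic}[1]
\STATE //Phase 1, find the arm-optimal stable matching
\STATE Run \textsc{Solve} on the extended market, from the matching of players to their first choices
\STATE Let $M^\circ$ be its final matching, restricted to the original participants
\STATE //Phase 2, collect the stable pairs
\STATE Run \textsc{Solve} on the original market from $M^\circ$, with the two sides exchanged
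\STATE Output $M^\circ\cup S$, where $S$ is the set it returns
\STATE //Procedure \textsc{Solve}
\STATE Give weight $1$ to each candidate string in $\cE$
\FOR{$O(\log|\cE|+\log(1/\delta))$ rounds}
\STATE Pick a prefix $u$ carrying between $1/3$ and $2/3$ of the weight, or a full string $u$ carrying more than $2/3$
\STATE Test whether $u$ is a prefix of the residual string\label{line:test}
\STATE Halve the weight of every candidate that contradicts the result
\ENDFOR
\STATE Read $S$ and the final matching from the end of the heaviest candidate
\end{algorithmic}
\end{algorithm}

The \emph{extended market} supplies a stable matching that is known in advance. Add players $\bar p_1,\dots,\bar p_n$ and arms $\bar a_1,\dots,\bar a_n$. Player $p_i$ ranks $\bar a_i$ first, followed by its original list. Player $\bar p_i$ ranks $a_i$ first. Each original arm begins with its original list, and each new arm begins with the new players. All lists are completed in a fixed way. The players have distinct first choices, so giving each its first choice is stable.

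The dialogue runs on a market with $N$ participants per side, from a publicly known stable matching. Let $L$ be the least power of two with $L\ge\log(N+1)$. Each player's list is cut into \emph{blocks} of $L$ consecutive positions, indexed by $d$-bit strings with $d=O(\log N)$. For a pair $e=(p,a)$, let $b_e$ be the index of the block of $p$ that contains $a$. Blocks are opened in order. A player's \emph{pointer} is its favorite live pair within its opened blocks, if it has one. A \emph{pointer cycle} is an exposed rotation all of whose players have pointers.

\begin{algorithm}[ht]
\caption{Reference dialogue from a stable matching $M$}\label{alg:dialogue}
\begin{algorithmic}[1]
\STATE Make every pair $e$ active, with an empty known prefix $u_e$ of $b_e$
\LOOP
\STATE $\sA$ \emph{silently} eliminates pointer cycles until none is left, always taking the one that contains the smallest player
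\STATE $\sA$ announces the smallest player $p$ with no pointer and an unopened block; if there is none, $\sA$ says so and the loop ends\label{line:announce}
\STATE Open the next block of $p$, and let $t$ be its index
\FOR{each pair $e$ of $p$, in order of arm index}
\WHILE{$e$ is active and $u_e$ is a prefix of $t$}
\STATE $\sA$ says whether $e$ is live\label{line:poll}
\IF{$e$ is dead}
\STATE Deactivate $e$
\ELSIF{$|u_e|<d$}
\STATE $\sP$ says the next bit of $b_e$, which is appended to $u_e$\label{line:bit}
\ELSE
\STATE $\sP$ says the position of $e$ within its block; deactivate $e$\label{line:offset}
\ENDIF
\ENDWHILE
\ENDFOR
\ENDLOOP
\STATE $\sA$ pads the dialogue with zeros to a fixed length
\STATE $\sA$ says the indicator vectors of the final $M$ and of the set $S$ of pairs created by eliminations\label{line:out}
\end{algorithmic}
\end{algorithm}

The dialogue is a sequence of \emph{symbols} of $\log L$ bits. Line~\ref{line:offset} uses one symbol, and every other message uses one symbol per bit. The past symbols determine who speaks next and about what.

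Before each symbol, the listener guesses it. Party $\sP$ guesses ``live'' at Line~\ref{line:poll} and zero elsewhere. Party $\sA$ uses weighted majority over the experts constructed in Lemma~\ref{lem:mistakes}. On impossible histories, speakers, symbols and guesses are defined in any fixed way.

The \emph{residual string} is the bitwise XOR of the spoken symbols and the guesses. It ends with the outputs of Line~\ref{line:out}, because $\sP$ guesses zero there. We show below that it has $C=O(N^2\log N)$ symbols, of which at most $k=\Theta(N^2)$ are nonzero. The candidate set $\cE$ consists of all strings of $C$ symbols with at most $k$ nonzero symbols.

\section{Theoretical Analysis}
The formal version of Theorem~\ref{thm:informal} has two parts. Its $O(n^2\log n)$ upper bounds follow by sorting.

\begin{theorem}[Upper bound]\label{thm:upper}
Fix $\eta<1/2$. With $\eta$-noisy answers, Algorithm~\ref{alg:main} solves \Pairs{} with probability at least $1-\delta$ using $O(n^2\log\log n+\log(1/\delta))$ Boolean queries.
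\end{theorem}

\begin{theorem}[Lower bounds]\label{thm:lower}
Even without noise, each of \Pairs{} and \Opt{} requires
\begin{enumerate}
\item[(i)] $\Omega(n^2\log\log n)$ Boolean queries for randomized learners;
\item[(ii)] $\Omega(n^2\log n)$ comparisons for randomized learners;
\item[(iii)] $\Omega(n^2\log n)$ Boolean queries for deterministic learners.
\end{enumerate}
\end{theorem}

The factor $\log\log n$ has the same origin in both theorems. As rotations are eliminated, each pair has a time when its arm stops wanting it and a time when its player reaches it. The learner has to know which comes first. Each time is known to only one side, and comparing two such $\log n$-bit numbers costs about $\log\log n$ bits.

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemmas~\ref{lem:dialogue} and~\ref{lem:mistakes}, the residual string lies in $\cE$. We may pad so that $C\ge k$. Then
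\[
\log|\cE|\le\log\sum_{j\le k}\binom Cj L^j\le k\log\frac{\mathrm{e}CL}{k}=O(N^2\log\log N).
\]
Each test at Line~\ref{line:test} costs $O(1)$ queries by Lemma~\ref{lem:test}. By Lemma~\ref{lem:search}, each call to \textsc{Solve} finds the residual string within the stated budget with probability at least $1-\delta/2$. Suppose both calls succeed.

Phase~1 then finds the arm-optimal stable matching of the extended market. Consider arm-proposing deferred acceptance there. The $n$ original arms propose to the $n$ original players, and none is rejected by all of them. The same holds for the new arms and players. The two groups never interact, so $M^\circ$ is arm-optimal in the original market. Phase~2 outputs exactly the stable pairs by Lemma~\ref{lem:facts}(b), with the sides exchanged.
\end{proof}

We now prove the lemmas, starting with the correctness of the dialogue.

\begin{lemma}\label{lem:dialogue}
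Party $\sA$ knows all pointers whenever it needs them. The dialogue ends at the arm-optimal stable matching and has $O(N^2\log N)$ symbols, of which $O(N^2)$ belong to Line~\ref{line:announce}.
\end{lemma}
\begin{proof}
A live pair $e$ in an opened block was live when that block was opened. At that time $t=b_e$, so the while loop ran until Line~\ref{line:offset} revealed the exact position of $e$. Hence $\sA$ can compute the pointers.

Opened blocks form a prefix of each list, so a pointer of $p$ equals $(p,s(p))$. At termination, every player without a pointer has opened its whole list and has no live pair. Thus no rotation is exposed, and Lemma~\ref{lem:facts}(a) applies.

Each pair causes at most $d+1$ iterations of the while loop, with at most two symbols each. There are at most $N\lceil N/L\rceil+1$ announcements, with at most $L$ symbols each.
\end{proof}

The next lemma shows that almost all of the dialogue is predictable.

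\begin{lemma}\label{lem:mistakes}
There are experts for $\sA$ with which the two parties make $O(N^2)$ wrong guesses in total.
\end{lemma}
\begin{proof}
Each pair is declared dead at most once. Together with Lines~\ref{line:announce} and~\ref{line:out}, this gives $O(N^2)$ mistakes for $\sP$.

For $e=(p,a)$, let $z_e$ be the index of the last block of $p$ opened while $e$ is live, or $0$ if there is none. Then $z_e\le b_e$, because once block $b_e$ is open, $p$ has a pointer for as long as $e$ is live. Whenever Line~\ref{line:bit} is reached for $e$, we have $t\le z_e\le b_e$, and $u_e$ is a prefix of both $t$ and $b_e$. So $u_e$ is also a prefix of $z_e$.

Consider the expert that guesses the next bit of $z_e$ at Line~\ref{line:bit}, and zero at Line~\ref{line:offset}. After one wrong bit for $e$, the string $u_e$ is no longer a prefix of $z_e$, so Line~\ref{line:bit} is never reached for $e$ again. This expert makes at most $2N^2$ mistakes.

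By Lemma~\ref{lem:replay}, $\sA$ can list in advance at most $12^{N^2}$ vectors that include $(z_e)_e$. Take one expert for each. By Lemma~\ref{lem:wm}, weighted majority makes at most $(2+\log12)N^2/\log(4/3)\le14N^2$ mistakes.
\end{proof}

The following lemma is the combinatorial core of the upper bound.

\begin{lemma}\label{lem:replay}
The sequence of eliminations and block openings is determined by $Y$, the starting matching, and a hint with at most $12^{N^2}$ possible values.
\end{lemma}
\begin{proof}
Let $R$ be the set of pairs that are ever pointers, so $S\subseteq R$. The hint consists of $R$, $S$, and a mark for each position in each player's list. The mark says whether the pair at that position is in $S$, in $R\setminus S$, or in neither. It does not name the arm. There are at most $4^{N^2}3^{N^2}$ hints. We show how to find the next step from the current matching and the number of opened blocks of each player.

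\emph{Pointers.} Suppose $e,f\in R$ belong to $p$ and $p$ prefers $e$. When $f$ is the pointer, $f$ is live and $e$ is dead. So the pairs of $p$ in $R$ die in the order of its list. From $Y$, $M$ and $R$ we can count the dead ones. The marks then give the position of the first live one and say whether it is in $S$. Player $p$ has a pointer exactly when this position exists and is opened, and in that case this pair is the pointer. Thus we know who has a pointer and whose pointer is in $S$.

\emph{Cycles.} The live pairs of $S$ are exactly those still to be created. Arms only improve, so the next partner $\nu(a)$ of an arm is its least preferred player among its live pairs in $S$. This is known from $Y$. Call a cyclic sequence of distinct players $q_1,\dots,q_r$ a \emph{candidate} if $\nu(M(q_{i+1}))=q_i$ for all $i$. We claim that the pointer cycles are exactly the candidates all of whose players have pointers in $S$.

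Distinct pointer cycles are disjoint. So a pointer cycle is unaffected by the elimination of others and is eventually eliminated itself. Its pointers therefore lie in $S$, and it is a candidate.

Conversely, take a candidate, and consider the first later elimination that changes the partner of one of its arms. If this gives $q_i$ to the arm $M(q_{i+1})$, then the arm $M(q_i)$ also changes partner and receives $q_{i-1}$. Going around the cycle shows that the next partner of every $q_i$ is $M(q_{i+1})$. A player meets its future partners in list order, so a pointer in $S$ leads to its next partner. This proves the claim.

We can therefore identify the next cycle to eliminate or, if there is none, the next block to open.
\end{proof}

It remains to implement the test without running the dialogue.

\begin{lemma}\label{lem:test}
For any binary string $u$, $O(1)$ noisy Boolean queries decide whether $u$ is a prefix of the residual string, with error probability at most $1/14$.
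\end{lemma}
\begin{proof}
Each party builds a dialogue from $u$ on its own. On its own turns it writes the symbol it would say. On the other party's turns it writes the XOR of its guess and the corresponding bits of $u$. Both stop after $|u|$ bits.

While $u$ agrees with the residual string, both write the true dialogue. At the first disagreement, the speaker writes the true bit and the listener writes its complement. Hence the two strings are equal exactly when $u$ is a prefix.

The learner asks both sides for the same five random parities of their strings. Unequal strings agree on all five with probability $1/32$. A constant number of repetitions makes each of the ten answers wrong with probability at most $1/400$, and $1/32+1/40<1/14$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
Let $n$ be large. Put $h=\lfloor n/20\rfloor$, and let $Q=2^\ell$ satisfy $\sqrt h/2<Q\le\sqrt h$. Put $c=\lfloor4h/Q\rfloor$ and $B=2c+1$, so that $QB\le9h$.

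\begin{definition}[Ladder market]\label{def:ladder}
There are $h$ \emph{main} players $p_j$ and arms $a_j$, indexed by $j\in\mathbb Z_h$. All other participants are \emph{fillers}, arranged in couples that rank each other first. For $0\le i<Q$, let $M_i=\{(p_j,a_{j+i}):j\in\mathbb Z_h\}$, and call its pairs \emph{rungs} of level $i$. The other $m=h(h-Q)$ main pairs are \emph{probes}.

Each probe $e$ has levels $x_e,y_e\in\{0,\dots,Q-1\}$. A main player's list begins with \emph{slots} $0,1,\dots,Q-1$, each of length $B$. Slot $i$ holds its partner in $M_i$, then its probes with $x_e=i$ in index order, then unused fillers in index order. A main arm's list is built in the same way from $y$, with slots in the order $Q-1,\dots,0$. All remaining partners come last. The input $(x,y)$ is \emph{admissible} if every slot has at most $c$ probes. A probe is \emph{crossed} if $x_e<y_e$.
\end{definition}

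The profile $X$ depends only on $x$, and $Y$ only on $y$. Filler couples belong to every stable matching, so we omit them. Suppose the probes draw their pairs $(x_e,y_e)$ independently, and each of $x_e,y_e$ takes every value with probability at most $2/Q$. Then a Chernoff bound and a union bound over slots show that the input is admissible with probability $1-o(1)$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemma~\ref{lem:ladder}, a correct output for either task contains no probe if none is crossed, and contains a probe if exactly one is crossed.

\medskip\noindent\textbf{Part (i).}
Given a learner with $q$ queries, let two parties holding $x$ and $y$ check admissibility with two bits and then simulate it. They accept if the input is admissible and the output has no probe. Under the distributions of Lemma~\ref{lem:gt}, every level has probability at most $2/Q$. So this protocol satisfies the hypotheses of that lemma, and
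\[
q+2\ge\frac m{40}\log\ell-2m=\Omega(n^2\log\log n).
\]

\medskip\noindent\textbf{Part (ii).}
Call $x$ \emph{regular} if, on input $(x,x)$, every slot has between $h/(2Q)$ and $c$ probes. By a Chernoff bound, at least $Q^m/2$ vectors are regular. Draw a regular $x$ uniformly and set $y=x$.

Perturb this input as follows. Choose a main player, a level $i\ge1$, a probe $e$ in its slot $i$, and a probe $e'$ in its slot $i-1$, all uniformly. Exchange $x_e$ and $x_{e'}$. Now $e$ is the only crossed probe, and no filler has moved. A given probe is one of $e,e'$ with probability at most
\[
2\cdot\frac1h\cdot\frac1{Q-1}\cdot\frac{2Q}h\le\frac8{h^2}.
\]

In the unperturbed run, call a probe \emph{pinned} if its player is asked to compare it with an entry in the same or an adjacent slot. With the same coins, the two runs coincide unless $e$ or $e'$ is pinned. Correctness forces them to differ with probability at least $1/3$. So the expected number of pinned probes is at least $h^2/24$. This number is at most $h^2$, and hence it is at least $h^2/48$ with probability at least $1/48$. Fix coins for which this happens on at least $Q^m/96$ regular vectors.

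We now count these vectors. Specify the $q$ answers, which determine the queries. Specify also the number of probes in each slot of each player, which determines the slots of all fillers in these lists. Each pinning comparison, together with a slot difference in $\{-1,0,1\}$, then gives a linear equation in one or two coordinates of $x$. These equations involve at least $h^2/48$ coordinates. A basis of them involves the same coordinates, so some $r=\lfloor h^2/96\rfloor$ of them are independent. Specify which queries these are, and their differences. At most $Q^{m-r}$ vectors remain. Therefore
\[
Q^m/96\le2^q\,(h+1)^{hQ}\,2^q\,3^r\,Q^{m-r}.
\]
This gives $2q\ge r\log(Q/3)-O(h^{3/2}\log h)=\Omega(n^2\log n)$.

\medskip\noindent\textbf{Part (iii) for \Pairs.}
At least $(Q/2)^m/2$ vectors $x$ with only even levels make $(x,x)$ admissible. On each such input, the stable pairs are the rungs. Suppose two of them, $x\ne x'$, produce the same answers. Then so do $(x,x')$ and $(x',x)$. One of these two inputs has a probe with $y_e\ge x_e+2$, and this probe blocks $M_{x_e+1}$. If the stable pairs were still the rungs, Lemma~\ref{lem:ladder}(c) would make every $M_i$ stable, a contradiction. So all answer sequences differ, and $q\ge m\log(Q/2)-1$.

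\medskip\noindent\textbf{Part (iii) for \Opt.}
Take two ladders, with rung matchings $M_i$ and $M'_j$. The probes are now the $m=h^2$ pairs between players of the first ladder and arms of the second. These participants have slots of length $B$, as before. Arms of the first ladder and players of the second have slots of length $2B$, containing only a rung and fillers. There are $n-2h\ge2QB$ fillers per side, which suffices.

The matching $M_0\cup M'_0$ gives every player its first choice. By Lemma~\ref{lem:facts}(c), every arm does at least as well in every stable matching. So the arms of the first ladder are matched along rungs. This uses all players of the first ladder, and hence the arms of the second are also matched along rungs. The proof of Lemma~\ref{lem:ladder}(c) shows that every stable matching has the form $M_i\cup M'_j$. Its cost is a constant plus $hB(j-i)$. It is stable exactly when
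\[
\{e:x_e<i\}\subseteq\{e:y_e\le j\}.
\]

Consider the vectors $x$ that use every level and make $(x,x)$ admissible. Let $\mathcal V$ be a largest class of them with a common histogram, so $|\mathcal V|\ge Q^m/(2(m+1)^Q)$. For $x,y\in\mathcal V$, the inclusion forces $i\le j+1$. It holds with $i=j+1$ exactly when $E_i(x,y)=1$, where $E_i$ indicates that $\{e:x_e<i\}=\{e:y_e<i\}$. An optimal stable matching thus reveals
\[
F(x,y)=\prod_{i=1}^{Q-1}\bigl(1-E_i(x,y)\bigr).
\]
Expand this product as a matrix on $\mathcal V\times\mathcal V$. The term containing every $E_i$ is the identity, up to sign. Every other term tests equality after some levels are merged, so it has rank at most $(Q-1)^m$. Since $(1-1/Q)^m\le\exp(-h^{3/2})$,
\[
\operatorname{rank}F\ge|\mathcal V|-2^Q(Q-1)^m\ge|\mathcal V|/2.
\]
A deterministic learner with $q$ queries writes $F$ as a sum of at most $2^q$ rectangles. Hence $q\ge\log\operatorname{rank}F=\Omega(n^2\log n)$.
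\end{proof}

The next lemma describes the stable matchings of the ladder.

\begin{lemma}\label{lem:ladder}
In an admissible ladder market:
\begin{enumerate}
\item[(a)] if no probe is crossed, the stable main pairs are exactly the rungs;
\item[(b)] if exactly one probe is crossed, it belongs to every optimal stable matching;
\item[(c)] a stable matching made only of rungs equals some $M_i$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) No rung blocks $M_i$, since players prefer lower levels and arms prefer higher ones. A probe blocks $M_i$ only if $x_e<i<y_e$. So every $M_i$ is stable. Both members of a probe $e$ strictly prefer their partners in $M_{x_e}$ to each other. By Lemma~\ref{lem:facts}(c), $e$ is not stable.

(b) Let $e=(p_j,a_k)$ be crossed, and let $i=x_e\le Q-2$. Start from $M_i$. Match $p_j$ to $a_k$, and move the players $p_{k-i},p_{k-i+1},\dots,p_{j-1}$, taken cyclically, to their partners in $M_{i+1}$. This gives a perfect matching $M$. Every player does at least as well in $M$ as in $M_{i+1}$, and every arm does at least as well as in $M_i$. So a blocking pair would lie in a slot at most $i$ for its player and at least $i+1$ for its arm. Only $e$ can do so, and $e\in M$. Thus $M$ is stable.

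Every rung costs $(Q-1)B$. A probe $f$ costs $(Q-1+x_f-y_f)B+\gamma_f$, where $2\le\gamma_f\le2c<B$. So $e$ is the only main pair cheaper than a rung, and $M$ is cheaper than every stable matching without $e$.

(c) Let $i$ be the largest level used, say by $p_j$, and assume $i\ge1$. The rung $(p_j,a_{j+i-1})$ is not used and does not block. So its arm is matched at level $i$, to $p_{j-1}$. Repeating this around $\mathbb Z_h$ shows that the matching is $M_i$.
\end{proof}

Finally, we prove the communication bound used in part (i). Define a distribution $\mu_1$ on pairs of $\ell$-bit numbers as follows. Draw a length uniformly from $\{0,\dots,\ell-1\}$ and a uniform string $u$ of that length. Let $x$ and $y$ be independent uniform extensions of $u1$ and $u0$. Then $x>y$. Let $\mu_0$ be $\mu_1$ with $x$ and $y$ exchanged.

\begin{lemma}\label{lem:gt}
Suppose a public-coin protocol with $b$ bits accepts with probability at least $0.65$ on $m$ independent coordinates from $\mu_1$. Suppose it accepts with probability at most $1/3$ whenever any one fixed coordinate is drawn from $\mu_0$ instead. Then $b\ge(m/40)\log\ell-2m$.
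\end{lemma}
\begin{proof}
\emph{Isolating one coordinate.} Draw all coordinates from $\mu_1$. Let $\Pi$ be the transcript, let $\rho$ be the coins, and put $D_e=(\rho,x_{<e},y_{>e})$. Independence across coordinates and the chain rule give
\[
\sum_eI(\Pi;y_e\mid x_e,D_e)\le\sum_eI(\Pi;y_e\mid x,y_{>e},\rho)=I(\Pi;y\mid x,\rho)\le b.
\]
Symmetrically, $\sum_eI(\Pi;x_e\mid y_e,D_e)\le b$. Fix $e$ for which the two terms sum to at most $J=2b/m$. From now on, $x$ and $y$ denote this one coordinate.

Publish $D_e$, and let each party sample its remaining coordinates privately from their conditional laws. This is a protocol for $(x,y)$ with transcript $\tau=(D_e,\Pi)$. Hence $\Pr(\tau\mid x,y)=\alpha_\tau(x)\beta_\tau(y)$ for nonnegative functions $\alpha_\tau,\beta_\tau$. Under $\mu_1$ we have $I(\tau;y\mid x)+I(\tau;x\mid y)\le J$.

\emph{Truncating the acceptance probability.} Put $\bar\beta_\tau(x)=\E_{\mu_1}[\beta_\tau(y)\mid x]$ and $\bar\alpha_\tau(y)=\E_{\mu_1}[\alpha_\tau(x)\mid y]$, using any conditional law outside the support. Then
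\begin{equation}\label{eq:mass}
\sum_\tau\alpha_\tau(x)\bar\beta_\tau(x)=\sum_\tau\bar\alpha_\tau(y)\beta_\tau(y)=1.
\end{equation}
The two information terms are the expectations of $\log(\beta_\tau(y)/\bar\beta_\tau(x))$ and $\log(\alpha_\tau(x)/\bar\alpha_\tau(y))$. The negative part of a log-likelihood ratio has expectation at most $1$. So by Markov's inequality, with probability at least $0.9$ both ratios are at most $K=2^{10(J+2)}$. Define
\[
w(x,y)=\sum_{\tau\text{ accepting}}\min\{\alpha_\tau(x),K\bar\alpha_\tau(y)\}\,\min\{K\bar\beta_\tau(x),\beta_\tau(y)\}.
\]
This never exceeds the acceptance probability, and its mean under $\mu_1$ is at least $0.65-0.1$. Thus $\E_{\mu_1}w-\E_{\mu_0}w\ge1/5$.

\emph{Bounding this difference.} Take one copy of the plane for each accepting $\tau$. Let $f_x$ be the indicator of the rectangles $[0,\alpha_\tau(x)]\times[0,K\bar\beta_\tau(x)]$. Let $g_y$ be the indicator of the rectangles $[0,K\bar\alpha_\tau(y)]\times[0,\beta_\tau(y)]$. Then $w(x,y)=\langle f_x,g_y\rangle$ in $L^2$, and $\|f_x\|^2,\|g_y\|^2\le K$ by \eqref{eq:mass}.

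For a prefix $u$, let $f_u$ be the average of $f_x$ over its extensions, and put $\Delta f_u=(f_{u1}-f_{u0})/2$. Define $g_u$ and $\Delta g_u$ likewise. Martingale differences are orthogonal, so for the random $u$ in the definition of $\mu_1$, both $\E\|\Delta f_u\|^2$ and $\E\|\Delta g_u\|^2$ are at most $K/\ell$. By Cauchy--Schwarz,
\[
\frac15\le\E\bigl[\langle f_{u1},g_{u0}\rangle-\langle f_{u0},g_{u1}\rangle\bigr]
=2\,\E\bigl[\langle\Delta f_u,g_u\rangle-\langle f_u,\Delta g_u\rangle\bigr]\le\frac{4K}{\sqrt\ell}.
\]
So $10(J+2)\ge\frac12\log\ell-\log20$, which gives the claim.
\end{proof}

\section{Conclusion}
We determined the query complexity of learning all stable pairs. It is $\Theta(n^2\log\log n)$ with randomized Boolean queries, and $\Theta(n^2\log n)$ if the learner is deterministic or can only compare. The same lower bounds hold for learning an optimal stable matching.

The lower bounds work because the learner must examine every level of the ladder. A learner that accepts any stable matching may stop at one level, so that problem needs a different argument. It is also open whether $o(n^2\log n)$ randomized Boolean queries suffice for \Opt, and whether our learner can be made computationally efficient.

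\appendix
\section{Technical Lemmas}

\begin{lemma}[{\cite[Sections 1.2, 1.3 and 2.5]{GI}}]\label{lem:facts}
\leavevmode
\begin{enumerate}
\item[(a)] Eliminating an exposed rotation gives a stable matching. A stable matching with no exposed rotation is arm-optimal.
\item[(b)] Eliminate exposed rotations in any order, from the player-optimal stable matching to the arm-optimal one. The pairs in the matchings visited are exactly the stable pairs.
\item[(c)] If $M,M'$ are stable and $(p,a)\in M\setminus M'$, then exactly one of $p,a$ prefers $M$ to $M'$. In particular, the player-optimal stable matching is the worst one for every arm.
\end{enumerate}
\end{lemma}

\begin{lemma}[Weighted majority \cite{LW}]\label{lem:wm}
Give each of $H$ experts weight $1$. Guess the symbol with the largest total weight, and halve the weights of wrong experts. If some expert makes at most $m^*$ mistakes, this rule makes at most $(m^*+\log H)/\log(4/3)$.
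\end{lemma}
\begin{proof}
On a mistake, the correct symbol has at most half of the weight, so the total weight is multiplied by at most $3/4$. The total starts at $H$ and stays at least $2^{-m^*}$.
\end{proof}

\begin{lemma}[Noisy search, cf.\ \cite{Now,EKS}]\label{lem:search}
Suppose the target lies in $\cE$ and each test errs with probability at most $1/14$ given the past. After $T$ rounds of \textsc{Solve}, the target is the unique heaviest candidate with probability at least $1-|\cE|(11/12)^T$.
\end{lemma}
\begin{proof}
A suitable $u$ always exists: start from the empty prefix, and move to the heavier child while the current prefix carries more than $2/3$ of the weight.

Let $\Phi$ be the total weight of wrong candidates divided by the weight of the target. A correct result contradicts at least a third of the wrong weight, so it multiplies $\Phi$ by at most $5/6$. An incorrect result multiplies $\Phi$ by at most $2$. The expected factor is at most $\frac{13}{14}\cdot\frac56+\frac2{14}=\frac{11}{12}$. Markov's inequality gives $\Pr(\Phi\ge1)\le|\cE|(11/12)^T$.
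\end{proof}

\end{document}
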